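# A Conservation Law for Fisher Information and the Price of Robustness in Distributed Estimation with Dependent Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors with dependent observations send quantized data to a fusion center, which must estimate the strength of the dependence. No sensor can see this parameter in its own data, so the quantizers must be chosen without knowing it. We determine what this costs. Write the correlation as $e^{-t}$. For every model generated by a reversible Markov process, including the Gaussian and Student copulas, and for every $k$-bit encoding of any number of samples, we prove that the Fisher information about $\ln t$, integrated over $\ln t$, is at most $k\ln2$. The constant is sharp. As $\varepsilon\to0$, relative error $\varepsilon$ throughout $[t_1,t_2]$ costs $\varepsilon^{-2}(\log_2(t_2/t_1)+O(1))$ bits per sensor, with a leading constant that does not depend on the model. For Gaussian data and wide ranges of dependence, we find all attainable efficiency profiles and show that groups of scalar quantizers attain them. We also find the maximin efficiency of a network of $L$ Gaussian sensors, and the leading constant in the size of Hamming distance sketches.

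**Keywords:** Distributed estimation; dependent observations; Fisher information; robust quantization; Markov semigroups

## 1 Introduction

In a sensor network with limited bandwidth, the best quantizer for estimating a parameter usually depends on that parameter. Shen, Varshney and Zhu [22] studied this difficulty for dependent sensors. They divided the samples among $J$ groups of one-bit quantizers and proved that the maximum likelihood estimator (MLE) attains the weighted sum of the $J$ Fisher information matrices. The groups were chosen from prior information or heuristically. This leaves open how much accuracy a robust design must give up, and whether mixing quantizers is the best way to be robust.

For independent sensors and a location parameter, robust design is well studied. Maximin relative efficiency was used as a criterion in [24]. The role of adaptation was examined in [6, 16, 19].

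Estimation of dependence from compressed data goes back to Zhang and Berger [25], Ahlswede and Burnashev [1], and Han and Amari [11]. For binary sources, Amari [3] found that the best encoder in the class he studied changes with the correlation $\rho$. Chen, Watanabe and Yu [7] recently identified the best pair of one-bit encoders at each $\rho$. For Gaussian sources, Hadar and Shayevitz [10] obtained variance $(1-\rho^2)/(2k\ln2)$ with $k$ bits and no knowledge of $\rho$. Hadar, Liu, Polyanskiy and Shayevitz [9] improved this to $(1-\rho^2)^2/(2k\ln2)$ with an encoder tuned to $\rho$, and proved a local lower bound of the same order. They noted that the tuned encoder may be poor elsewhere, and avoided the problem by interaction.

Our question concerns the whole information profile of one fixed encoder. A sensor that stores its samples can learn its marginal distribution and adapt to it, but it cannot learn the dependence. We therefore allow arbitrary block encoders, and need a bound that is free of the block length. The results are as follows.

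- Theorem 1 is a conservation law. Each transmitted bit supplies at most $\ln2$ units of Fisher information, to be shared among all scales of dependence.
- Theorem 2 gives the minimax number of bits up to an additive constant in the coefficient of $\varepsilon^{-2}$, with or without limited feedback.
- Theorem 3 shows that, for Gaussian data over a wide range, the conservation law is the only constraint on efficiencies below one. The multiple-group architecture of [22] is then asymptotically optimal among all block codes, provided that multi-bit quantizers are allowed.
- Theorem 4 gives the maximin efficiency of $L$ Gaussian sensors with unknown means and covariance matrix.

The main tool is a sharp entropy inequality for reversible Markov semigroups. It is an entropic counterpart of the $L^2$ Littlewood–Paley identity [23]. The closest results we know come from stochastic thermodynamics. Ito and Dechant [13] proved that Fisher information about elapsed time decreases. Nishiyama and Hasegawa [20] bounded it at a single time by the entropy produced; Remark 1 compares their bound with ours. Our quantizers use modulo reduction, as in [5, 18, 21], and subtractive dither [8].

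Section 2 sets up the problem. Section 3 proves the conservation law, and Section 4 constructs schemes that meet it. Section 5 contains examples, and Section 6 concludes.

## 2 Problem formulation

Two sensors observe the two coordinates of $N$ independent copies of a pair $(X,Y)$, whose law depends on $t>0$. Networks of $L$ sensors are treated in Theorem 4.

We call the model **reversible** if $(X,Y)$ has the law of $(\chi_1(\xi_0),\chi_2(\xi_t))$. Here $\chi_1,\chi_2$ are fixed measurable maps, and $(\xi_s)$ is a stationary Markov process on a standard Borel space with invariant probability $\mu$. Its transition operators $P_s=e^{sA}$ are assumed to form a strongly continuous self-adjoint semigroup on $L^2(\mu)$. Small $t$ means strong dependence.

The lower bounds need only reversibility. For the constructions, we call a reversible model **normalized** if there are functions $h_1,h_2$ such that $h=h_1\circ\chi_1=h_2\circ\chi_2$ has mean zero and

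$$\mathbb E\,h(\xi_0)h(\xi_t)=\int e^{-\lambda t}\,\nu(d\lambda),\qquad t\ge0,\tag{1}$$

for a probability measure $\nu$ on $(0,1]$. By the spectral theorem, every reversible process with $A\ne0$, observed directly, is normalized after a change of time unit.

In the following standard models, (1) equals $\rho=e^{-t}$.

| Model | Process $\xi$ |
|---|---|
| Gaussian copula, known continuous marginals | Ornstein–Uhlenbeck process |
| Student copula with more than two degrees of freedom, known continuous marginals | The same, with a random scale that is constant in time |
| Kibble's bivariate gamma law | Laguerre diffusion |
| Doubly symmetric binary source | Two-state chain |

All terminals share a random variable $W$ whose law is free of $t$ and which is independent of the data. In a **$k$-bit scheme**, each sensor maps $W$ and its $N$ observations to $k$ bits. The rate is $R=k/N$. In a scheme with **$B$-ary feedback**, each sensor first sends $k_0$ bits, the fusion center broadcasts one of $B$ symbols, and each sensor sends $k-k_0$ more bits. The case $B=1$ means no feedback.

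Let $O$ be everything that the fusion center sees. Its Fisher information about $\ln t$ is

$$\mathcal I(t)=\sup_{\psi\text{ bounded}}\big\{2t\,\partial_t\mathbb E_t\psi(O)-\mathbb E_t\psi(O)^2\big\}.\tag{2}$$

This is the variational form of $t^2$ times the usual Fisher information. The proof of Theorem 1 shows that the derivatives in (2) exist and are continuous. Processing cannot increase $\mathcal I$, and (2) contains the Cramér–Rao inequality

$$(t\,\partial_t\mathbb E_t\psi)^2\le\mathcal I(t)\operatorname{Var}_t\psi.\tag{3}$$

If a fraction $w_j$ of the samples is quantized by group $j$, whose information per sample is $\mathcal I_j$, then $\mathcal I=N\sum_jw_j\mathcal I_j$, as in [22].

Throughout, $\Theta=[t_1,t_2]$ and $\Lambda=\ln(t_2/t_1)>0$. An estimator has **relative error $\varepsilon$ on $\Theta$** if $\mathbb E_t(\hat t/t-1)^2\le\varepsilon^2$ for all $t\in\Theta$. This is the natural scale. For the standard Gaussian pair, one unquantized sample has information

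$$\mathcal I_{\rm raw}(t)=\frac{t^2\rho^2(1+\rho^2)}{(1-\rho^2)^2}\longrightarrow\frac12\qquad(t\to0),\tag{4}$$

so raw data give essentially the same relative error at all small $t$.

The classical argument of Hodges and Lehmann [12] gives the following lemma.

**Lemma 1.** *If some estimator has relative error $\varepsilon$ on $\Theta$, then*

$$\int_\Theta\mathcal I(t)\frac{dt}t\ge\frac{\Lambda}{\varepsilon^2}\Big(1-\varepsilon-\frac{2\varepsilon}\Lambda\Big)_+^2.$$

***Proof:*** Clip $\hat t$ to $\Theta$ and put $\beta(t)=\mathbb E_t\hat t/t-1$. Then $|\beta|\le\varepsilon$, and (3) gives $1+\beta+t\beta'\le\varepsilon\sqrt{\mathcal I}$. Integrating against $dt/t$ and using the Cauchy–Schwarz inequality,

$$\Lambda(1-\varepsilon)-2\varepsilon\le\varepsilon\Big(\Lambda\int_\Theta\mathcal I\,\frac{dt}t\Big)^{1/2}.\qquad\Box$$

The question is therefore how large this integral can be.

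## 3 A conservation law for quantized dependent data

**Theorem 1.** *For every reversible model, every $N$, and every $k$-bit scheme without feedback,*

$$\int_0^\infty\mathcal I(t)\,\frac{dt}t\le k\ln2.\tag{5}$$

*With $B$-ary feedback the bound is $Bk\ln2$. Both bounds remain valid if the fusion center is given the observations of the second sensor exactly.*

We first prove the underlying inequality. Write $\operatorname{Ent}(f)=\int f\ln f\,d\mu-(\int f\,d\mu)\ln\int f\,d\mu$. We read $z^2/0$ as $0$ if $z=0$ and as $\infty$ otherwise.

**Lemma 2.** *Let $P_t=e^{tA}$ be as in Section 2, and let $0\le f\le1$. Then*

$$\int_0^\infty t\int\frac{(AP_tf)^2}{P_tf}\,d\mu\,dt\le\operatorname{Ent}(f).\tag{6}$$

***Proof:*** First replace $A$ by the bounded generator $A_\tau=(P_\tau-\mathrm{Id})/\tau$, and $f$ by $f+\delta$, where $\tau,\delta>0$. The function $u=u_t=e^{tA_\tau}(f+\delta)$ is smooth in $t$ with values in $L^\infty(\mu)$, and $\delta\le u\le1+\delta$.

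For a function $\psi$, put

$$\Delta\psi=\psi(\xi_\tau)-\psi(\xi_0),\qquad\bar\psi=\tfrac12\big(\psi(\xi_\tau)+\psi(\xi_0)\big).$$

Self-adjointness gives

$$\int\psi_1A_\tau\psi_2\,d\mu=-\frac1{2\tau}\mathbb E[\Delta\psi_1\Delta\psi_2].\tag{7}$$

Define

$$S=\frac{A_\tau u}u,\qquad I(t)=\int S^2u\,d\mu,\qquad D(t)=-\frac d{dt}\operatorname{Ent}(u_t).$$

Since $I=\int SA_\tau u\,d\mu$ and $D=-\int(\ln u)A_\tau u\,d\mu$, identity (7) yields

$$I=-\frac1{2\tau}\mathbb E[\Delta S\,\Delta u],\qquad D=\frac1{2\tau}\mathbb E[\Delta u\,\Delta\ln u]\ge\frac1{2\tau}\mathbb E\frac{(\Delta u)^2}{\bar u}.\tag{8}$$

The inequality holds because the logarithmic mean is at most the arithmetic mean.

Differentiating $I=\int(A_\tau u)^2/u\,d\mu$ gives

$$I'=2\int SA_\tau(Su)\,d\mu-\int S^2A_\tau u\,d\mu.$$

Apply (7), with $\Delta(Su)=\bar u\Delta S+\bar S\Delta u$ and $\Delta(S^2)=2\bar S\Delta S$. The terms containing $\bar S$ cancel, leaving

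$$-I'=\frac1\tau\mathbb E[\bar u(\Delta S)^2].\tag{9}$$

By (8), (9) and the Cauchy–Schwarz inequality,

$$I^2\le\tfrac12(-I')D.$$

The arithmetic–geometric mean inequality then gives $D-\frac12t^2I'\ge2tI$. Consequently

$$\frac d{dt}\Big[\operatorname{Ent}(u_t)+\frac{t^2}2I(t)\Big]=-D+tI+\frac{t^2}2I'\le-tI.\tag{10}$$

The bracket is nonnegative and equals $\operatorname{Ent}(f+\delta)$ at $t=0$. Thus $\int_0^\infty tI\,dt\le\operatorname{Ent}(f+\delta)$.

Now fix $t>0$ and let $\tau\to0$. On the spectrum of $-A$, the operator $-A_\tau$ is multiplication by $\lambda_\tau=(1-e^{-\tau\lambda})/\tau$, which tends to $\lambda$. The functions $e^{-t\lambda_\tau}$ and $\lambda_\tau e^{-t\lambda_\tau}$ are bounded by $1$ and $1/t$. Hence $u_t\to P_tf+\delta$ and $A_\tau u_t\to AP_tf$ in $L^2(\mu)$. Because $u_t\ge\delta$,

$$I(t)\longrightarrow\int\frac{(AP_tf)^2}{P_tf+\delta}\,d\mu.$$

Fatou's lemma in $t$, followed by monotone convergence as $\delta\downarrow0$, proves (6). $\Box$

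***Proof of Theorem 1:*** The process formed by $N$ independent copies of $\xi$ is again reversible. We use $\xi,\mu,P_t,A$ for this product process.

Let $M$ list the first message of sensor 1 together with the $B$ second messages that it would send in response to the $B$ feedback symbols. Then $M$ is a function of $(W,\xi_0)$ with at most $2^{Bk}$ values. Everything seen by the fusion center, including all the $Y$ samples, is a function of $(W,M,\xi_t)$. It suffices to bound the information in this triple.

Fix $W$. Let $f_m(\xi_0)$ be the indicator of $\{M=m\}$. By self-adjointness, for bounded $\psi$,

$$\mathbb E_t[\psi(W,M,\xi_t)\mid W]=\sum_m\int\psi(W,m,\cdot)\,P_tf_m\,d\mu.$$

The map $t\mapsto P_tf_m$ is continuously differentiable in $L^2$, and $\|AP_tf_m\|_2\le1/t$. We may therefore differentiate under the integral and under the expectation over $W$. The pointwise inequality $2t\psi z-\psi^2u\le t^2z^2/u$ gives

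$$\mathcal I(t)\le t^2\,\mathbb E_W\sum_m\int\frac{(AP_tf_m)^2}{P_tf_m}\,d\mu.$$

By Lemma 2, with entropy measured in nats,

$$\int_0^\infty\mathcal I(t)\frac{dt}t\le\mathbb E_W\sum_m\operatorname{Ent}(f_m)=H(M\mid W)\le Bk\ln2.\qquad\Box$$

**Remark 1.** For Langevin and jump dynamics, the bound of [20] reads $2t^2I(t)\le\operatorname{Ent}(u_0)-\operatorname{Ent}(u_t)$ in our notation. Restarting it at time $ct$ and integrating gives (6) with an extra factor

$$\min_{0<c<1}\frac{\ln(1/c)}{2(1-c)^2}\approx1.23.$$

Inequality (10) removes this factor. Lemma 1 and Theorem 2 below show that the resulting constant is optimal, and all our exact results depend on it.

Some hypothesis such as reversibility is necessary. If $X$ is uniform on a circle and $Y=X+t$, one-bit square waves of high frequency make the integral in (5) arbitrarily large on any fixed interval.

## 4 Optimal robust estimation with multiple groups of quantizers

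The basic component is a **phase quantizer** with frequency $\omega$ and $Q\ge2$ levels, where $Q$ is a power of two.

1. Sensor 1 sends $i=\lfloor Q\omega X/(2\pi)+U\rfloor\bmod Q$. Sensor 2 forms $i'$ from $Y$ and $U'$ in the same way. The shared dithers $U,U'$ are independent and uniform on $[0,1)$, and are drawn afresh for each use.
2. The fusion center computes $\Psi=\frac{2\pi}Q\big((i-U)-(i'-U')\big)\bmod2\pi$.
3. It retains the statistic $C=\cos\Psi$.

**Lemma 3.** *Suppose $X-Y\sim\mathcal N(0,v)$. Put $a=\omega^2v$ and $b=-4\ln\frac{\sin(\pi/Q)}{\pi/Q}$. Then $0<b\le8/Q^2$, and*

$$\mathbb EC=\varphi:=e^{-(a+b)/2},\qquad\operatorname{Var}C\le V:=\tfrac12(1-\varphi^2)^2.$$

***Proof:*** The fractional part of $z+U$ is uniform for every real $z$. Hence

$$\Psi\equiv\omega(X-Y)+Z-Z'\pmod{2\pi},\tag{11}$$

where $Z,Z'$ are uniform on $[-x,x]$, with $x=\pi/Q$, and are independent of each other and of the data. This gives the mean.

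For $0<x\le\pi/2$,

$$0\le\cos x\le1-\frac{x^2}2+\frac{x^4}{24}\le\Big(1-\frac{x^2}6\Big)^3\le\Big(\frac{\sin x}x\Big)^3.$$

Thus $\mathbb E\cos2\Psi=e^{-2a}(\sin x/x)^2\cos^2x\le\varphi^4$, and $\operatorname{Var}C\le(1+\varphi^4)/2-\varphi^2=V$.

Finally, $-x^{-2}\ln(\sin x/x)$ increases on $(0,\pi)$, so $bQ^2\le16\ln(\pi/2)<8$. $\Box$

For a normalized model, let

$$v(t)=\operatorname{Var}\big(h(\xi_0)-h(\xi_t)\big)=2\int(1-e^{-\lambda t})\,\nu(d\lambda).$$

For $0<t\le s'\le1$,

$$\frac t{s'}\le\frac{v(t)}{v(s')}\le\min\Big\{1,\frac{2t}{s'}\Big\},\qquad1-\frac t2\le\frac{tv'(t)}{v(t)}\le1.\tag{12}$$

Indeed, each inequality holds for $1-e^{-\lambda t}$ when $0<\lambda\le1$, and is linear in $v$ after clearing denominators.

Given $[s,s']\subset(0,1]$ and a margin $\delta\in(0,1]$, the **window quantizer** is the phase quantizer with $\omega^2=\delta/v(s')$ and with the least $Q$ satisfying $Q^2\ge8s'/(\delta^2s)$. Roughly, it sends the binary digits of the observation between the scales $\sqrt s$ and $\sqrt{s'}$.

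**Lemma 4.** *The window quantizer uses at most $\frac12\log_2(s'/s)+\log_2(1/\delta)+3$ bits. If $X-Y\sim\mathcal N(0,v(t))$, its information is at least $g(t):=(t\varphi'(t))^2/V(t)$, and*

$$2g(t)\ge\max\Big\{\frac1{24},\ 1-\frac{2\delta s}t-\frac{\delta t}{s'}-t\Big\},\qquad s\le t\le s'.\tag{13}$$

***Proof:*** The bit count follows from the choice of $Q$, and the information bound is (3). With $c=(a+b)/2$, direct calculation gives

$$2g(t)=\Big(\frac{tv'}v\Big)^2\Big(\frac a{a+b}\Big)^2\Big(\frac c{\sinh c}\Big)^2.$$

By (12), $\delta t/s'\le a\le\min\{\delta,2\delta t/s'\}$. Also $b\le\delta^2s/s'$, so $b/a\le\delta s/t\le1$ and $c\le a$.

The three factors lie in $[0,1]$. Using $(c/\sinh c)^2\ge e^{-c^2/3}\ge1-c^2/3$ for the last, they are at least

$$\max\{\tfrac14,1-t\},\qquad\max\{\tfrac14,1-2\delta s/t\},\qquad\max\{\tfrac23,1-\delta t/s'\}.$$

Multiplying gives (13). $\Box$

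### 4.1 The minimax number of bits

Let $k^*(\varepsilon,\Theta,B)$ be the least $k$ for which some $k$-bit scheme with $B$-ary feedback, using any number of samples, has relative error $\varepsilon$ on $\Theta$.

**Theorem 2.** *For every reversible model and every $\varepsilon>0$,*

$$k^*(\varepsilon,\Theta,B)\ge\Big(1-\varepsilon-\frac{2\varepsilon}\Lambda\Big)_+^2\,\frac{\log_2(t_2/t_1)}{B\varepsilon^2}.\tag{14}$$

*There is an absolute constant $C_0$ such that, for every normalized model and every $\Theta\subset(0,1]$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^2k^*(\varepsilon,\Theta,B)\le\frac{\log_2(t_2/t_1)}B+C_0.\tag{15}$$

***Proof:*** Lemma 1 and Theorem 1 give (14). We prove (15) first under the assumption $X-Y\sim\mathcal N(0,v(t))$, and then remove it.

*The groups.* For an interval $[s,s']\subset(0,1]$, put $\ell=\ln(s'/s)$. Use the following window quantizers, all with $\delta=1$, on disjoint sets of samples.

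1. A main group has window $[s,s']$ and receives $n$ samples.
2. For $0\le i<\lceil\ell\rceil$, a correction group has window $[se^i,\min\{se^{i+1},s'\}]$. It receives $\lceil24nd_i\rceil$ samples, where $d_i=2e^{-i}+2e^{i+1-\ell}$.

On the $i$th correction window, the main group has $2g\ge1-d_i$ and the correction group has $2g\ge1/24$. Index all groups by $j$, with sample counts $n_j$. Then

$$G(t):=\sum_j\frac{n_j\varphi_j'(t)^2}{V_j(t)}\ge\frac n{2t^2},\qquad t\in[s,s'].\tag{16}$$

Each correction quantizer uses at most three bits, and $\sum_id_i<12$. As $n\to\infty$, each sensor therefore sends at most

$$\frac n2\big(\log_2(s'/s)+C_0\big)+O(1)\tag{17}$$

bits, with $C_0=2(3+3\cdot24\cdot12)$. We have not tried to reduce this constant.

*The estimator.* In this step, implied constants may depend on $\Theta$, $B$ and $\nu$, but not on $n$ or $t\in\Theta$.

Apply the window quantizer for $\Theta$, with $\delta=1$, to $\lceil n^{2/3}\rceil$ pilot samples. Its mean $\varphi(t)$ has a negative derivative bounded away from zero on $\Theta$. Clip the sample mean of $C$ to $\varphi(\Theta)$ and invert $\varphi$. Since $C$ is bounded, the resulting estimate $\tilde t\in\Theta$ satisfies

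$$\mathbb E_t(\tilde t-t)^4=O(n^{-4/3}).\tag{18}$$

Divide $\Theta$ into $B$ intervals of equal logarithmic length. The feedback symbol names one that contains $\tilde t$, and the sensors apply the groups for that interval to fresh samples. For $B=1$ no feedback is needed. Let $\bar C_j$ be the sample mean in group $j$, and set

$$\hat t=\tilde t+\sum_j\kappa_j\big(\bar C_j-\varphi_j(\tilde t)\big),\qquad\kappa_j=\frac{n_j\varphi_j'(\tilde t)}{V_j(\tilde t)G(\tilde t)}.$$

The functions $\varphi_j,V_j$ are smooth on $\Theta$, and $V_j>0$. By (16) the $\kappa_j$ are bounded, and $\sum_j\kappa_j\varphi_j'(\tilde t)=1$.

Given the pilot, Taylor's formula shows that $\hat t$ has mean $t+O((\tilde t-t)^2)$. Its conditional variance is at most

$$\sum_j\frac{\kappa_j^2V_j(t)}{n_j}\le\frac{1+O(|\tilde t-t|)}{G(\tilde t)}\le\frac{2t^2}n\big(1+O(|\tilde t-t|)\big).$$

By (18), $\mathbb E_t(\hat t/t-1)^2\le(2+o(1))/n$ uniformly on $\Theta$. Clipping $\hat t$ to $\Theta$ preserves this bound.

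Choose $n=(2+o(1))/\varepsilon^2$ so that the maximum risk is strictly below $\varepsilon^2$. The pilot costs $o(n)$ bits, so (17) gives (15).

*General models.* Replace each input pair by the block sums $m^{-1/2}\sum h_1(X_i)$ and $m^{-1/2}\sum h_2(Y_i)$ over $m$ fresh samples. Their difference is a normalized sum of independent copies of $h(\xi_0)-h(\xi_t)$, which has mean zero and variance $v(t)$.

The squares of these variables are uniformly integrable in $t$, since they are at most $2h(\xi_0)^2+2h(\xi_t)^2$. Thus, at each fixed argument, the characteristic function of the difference converges to that of $\mathcal N(0,v(t))$, uniformly in $t$.

By (11), the $l$th Fourier coefficient of $\Psi$ is this characteristic function at $l\omega$, multiplied by a fixed factor of size $O(l^{-2})$. Hence the density of $\Psi$ converges uniformly, and uniformly in $t$, to its density in the Gaussian case.

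For fixed $n$, the feedback symbol and the estimate are functions of finitely many independent phases, and the loss is bounded. The risk therefore converges uniformly on $\Theta$. For large $m$ it is below $\varepsilon^2$, and the number of bits is unchanged. $\Box$

**Remark 2.** The factor $\log_2(t_2/t_1)$ is the price of robustness. It is the same for Gaussian, Student, gamma and binary data, and no amount of local storage or computation reduces it. It disappears when $B\ge\Lambda$, so it is due to the sensors' ignorance of $t$.

### 4.2 All efficiency profiles

Theorem 2 does not limit the number of samples. We now count samples as well, for the standard Gaussian pair without feedback. The **efficiency** of a scheme at $t$ is $\mathcal I(t)/(N\mathcal I_{\rm raw}(t))$.

**Theorem 3.** *Let $\eta:[0,1]\to[0,1)$ be continuous and let $0<\alpha\le1$. Let $R^*$ be the infimum of the rates of schemes whose efficiency at $t=t_1^{1-x}t_2^x$ is at least $\alpha\eta(x)$ for every $x\in[0,1]$. As $t_2\to0$ and $t_2/t_1\to\infty$,*

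$$R^*=\frac\alpha2\log_2\frac{t_2}{t_1}\,\Big(\int_0^1\eta(x)\,dx+o(1)\Big),\tag{19}$$

*uniformly in $\alpha$. The same formula holds if only groups of dithered scalar quantizers are allowed.*

***Proof:*** Theorem 1 and (4) give $R\ln2\ge(\frac12-o(1))\alpha\Lambda\int\eta$. This is the lower bound.

For the upper bound, fix $J$ with $\max\eta+3/J\le1$. Choose a step function $\tilde\eta$, with values in $\{1/J,\dots,1\}$, such that

$$\eta+1/J\le\tilde\eta\le\eta+3/J.$$

Each set $E_j=\{\tilde\eta\ge j/J\}$ is a finite union of intervals, and $\tilde\eta=J^{-1}\sum_{j=1}^J\mathbf 1_{E_j}$.

Give group $j$ a fraction $\alpha/J$ of the samples; rounding is negligible as $N\to\infty$. To each of its samples, group $j$ applies one window quantizer for every interval of $E_j$, transferred to the $t$ axis. All margins are $\delta=1/(4J)$.

By data processing and Lemma 4, group $j$ has information at least $(1-3\delta-t_2)/2$ per sample on $E_j$. For small $t_2$, the efficiency therefore exceeds $\alpha\tilde\eta(1-1/J)\ge\alpha\eta$. The rate is at most

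$$\frac\alpha J\sum_j\Big(\frac{|E_j|}2\log_2\frac{t_2}{t_1}+O_{J,\eta}(1)\Big)\le\frac\alpha2\log_2\frac{t_2}{t_1}\Big(\int\eta+\frac3J+o(1)\Big).$$

Let $J\to\infty$. $\Box$

### 4.3 Networks with unknown marginal and dependence parameters

Fix $L\ge2$. Sensor $l$ observes coordinate $l$ of $\mathbf Y\sim\mathcal N(\mathbf m,\Sigma)$, and the vector parameter $\theta=(\mathbf m,\Sigma)$ is unknown. Let $\mathcal G_\gamma$ be the set on which $|m_l|\le1$ and $\Sigma_{ll}\le1$ for all $l$, and $\Sigma\succeq\gamma\,\mathrm{Id}$.

Let $F_{\rm raw}(\theta)$ be the Fisher information matrix of one raw sample. Define $e^*(R,\gamma)$ as the supremum of the numbers $e_0$ for which some scheme without feedback, of rate at most $R$ per sensor, has Fisher information matrix $F(\theta)\succeq e_0NF_{\rm raw}(\theta)$ throughout $\mathcal G_\gamma$.

**Theorem 4.** *As $\gamma\to0$, uniformly in $R>0$,*

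$$e^*(R,\gamma)=(1+o(1))\min\Big\{1,\frac{2R}{\log_2(1/\gamma)}\Big\}.$$

*This value is attained by finely quantizing a subset of the samples and discarding the rest.*

***Proof:*** Put $K=\ln(1/\gamma)$. Data processing gives $e^*\le1$.

Consider zero means and unit variances, with correlation $e^{-t}$ between sensors 1 and 2 and all other sensors independent. For small $\gamma$ and $2\gamma\le t\le1/K$, these parameters lie in $\mathcal G_\gamma$. The data of the other sensors can be included in $W$. Theorem 1 and (4) give

$$R\ln2\ge e_0\big(\tfrac12-o(1)\big)\ln\frac1{2\gamma K},$$

which proves the upper bound.

For the lower bound, clip each coordinate to $[-K,K]$ and round it with step $\sqrt\gamma/K$. Call the result $\hat{\mathbf Y}$. This uses $q=(\frac12+o(1))\log_2(1/\gamma)$ bits per sensor. Put

$$\mathbf z=\Sigma^{-1/2}(\mathbf Y-\mathbf m),\qquad\mathbf d=\Sigma^{-1/2}(\hat{\mathbf Y}-\mathbf Y).$$

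The error in coordinate $l$ is at most $\sqrt\gamma/K+|Y_l|\mathbf 1\{|Y_l|>K\}$. The Gaussian tail bound therefore gives $\mathbb E|\mathbf d|^4\to0$, uniformly on $\mathcal G_\gamma$.

The score in any parameter direction has the form $S(\mathbf Y)=\mathbf p^\top\mathbf z+\mathbf z^\top H\mathbf z-\operatorname{tr}H$, with $H$ symmetric and $\mathbb ES^2=|\mathbf p|^2+2\operatorname{tr}H^2$. Hence

$$|S(\hat{\mathbf Y})-S(\mathbf Y)|\le(\mathbb ES^2)^{1/2}\,|\mathbf d|\,(1+2|\mathbf z|+|\mathbf d|).$$

The information in $\hat{\mathbf Y}$ in this direction is

$$\mathbb E\big(\mathbb E[S(\mathbf Y)\mid\hat{\mathbf Y}]\big)^2\ge\mathbb ES^2-\mathbb E\big(S(\mathbf Y)-S(\hat{\mathbf Y})\big)^2=(1-o(1))\,\mathbb ES^2,$$

uniformly in $\theta$ and in the direction. Apply this quantizer to the same fraction $\min\{1,R/q\}$ of the samples at every sensor. $\Box$

## 5 Examples

### 5.1 Groups of one-bit quantizers

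In the example of [22], both sensors use the same one-bit quantizer within each group. At the moderate dependence simulated there, this design and fine quantization of a subset estimated the dependence parameter about equally well. Over a wide range the two separate.

**Proposition 1.** *Suppose the model is reversible with $\chi_1=\chi_2$. In each of $J$ groups, let both sensors apply the same deterministic one-bit quantizer. Then $\iota=\sum_jw_j\mathcal I_j$ satisfies*

$$\int_0^\infty\iota(t)\frac{dt}t\le\frac{\pi^2}{24},\qquad\inf_\Theta\iota\le\frac{\pi^2J}{4\Lambda^2}.$$

***Proof:*** Consider one group. Let $p$ be the probability of output 1 and $r(t)$ the correlation of the two bits. We may assume $0<p<1$ and $r\not\equiv1$, since otherwise the information is zero. By the spectral theorem, $r(t)=\int e^{-\lambda t}\sigma(d\lambda)$ for a probability measure $\sigma$ on $[0,\infty)$.

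The four cell probabilities are $p^2+p(1-p)r$, then $(1-p)^2+p(1-p)r$, and twice $p(1-p)(1-r)$. Put $\kappa=\frac p{1-p}+\frac{1-p}p\ge2$. As in the pointwise analysis of [7],

$$\frac{\mathcal I_j(t)}{t^2}=\frac{r'^2(1+r)}{(1-r)(1+\kappa r+r^2)}\le\frac{r'^2}{1-r^2}\le\int_{\lambda>0}\frac{\lambda^2}{e^{2\lambda t}-1}\,\sigma(d\lambda).$$

The last step uses Cauchy–Schwarz and $\int(1-e^{-2\lambda t})\,d\sigma\le1-r^2$. The first claim follows from $\int_0^\infty x(e^{2x}-1)^{-1}dx=\pi^2/24$.

Since $r$ decreases within $[0,1]$, the middle bound also gives $\int_0^\infty\sqrt{\mathcal I_j}\,dt/t\le\pi/2$. Therefore

$$\Lambda\inf_\Theta\sqrt\iota\le\frac\pi2\sum_j\sqrt{w_j}\le\frac\pi2\sqrt J.\qquad\Box$$

In the limit of Theorem 3, the optimal worst-case efficiency at one bit per sample is $(2\ln2+o(1))/\Lambda$. The designs of Proposition 1 reach at most the fraction $\pi^2/(24\ln2)\approx0.593$ of it. They need order $\Lambda$ groups to reach any fixed fraction.

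The bounds also apply to finite ranges. For Gaussian data with $0.9\le\rho\le0.9999$, the integral of $\mathcal I_{\rm raw}$ against $dt/t$ exceeds $3.42$. No scheme of rate one without feedback has efficiency $0.21$ throughout this range, and no design of Proposition 1 has efficiency $0.13$.

### 5.2 Sketches of Hamming distance

Two parties hold $x,y\in\{0,1\}^n$ at Hamming distance $d$, and share randomness. We require $\mathbb E(\hat d-d)^2\le\varepsilon^2d^2$ whenever $x\ne y$. Random projections in the manner of Alon, Matias and Szegedy [2] use $O(\varepsilon^{-2}\log n)$ bits. Lower bounds of this order, without sharp constants, come from the streaming literature [15, 17]. The conservation law determines the constant. A related comparison of Fisher information with storage, for cardinality sketches, appears in [4].

**Corollary 1.** *Let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln n)$. In both the one-way and the simultaneous-message model, the least message length is*

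$$(1+o(1))\,\varepsilon^{-2}\log_2n.$$

***Proof:*** For the lower bound, clip $\hat d$ to $[1,n]$. Draw $(x,y)$ from the binary model with $N=n$ and

$$t\in\Theta=\big[3\varepsilon^{-2}(\ln n)^2/n,\ \varepsilon^2\big].$$

Then $d$ is binomial with mean $\bar d=n(1-e^{-t})/2\ge\varepsilon^{-2}(\ln n)^2$. Treating the event $d=0$ separately,

$$\|\hat d-\bar d\|_2\le\varepsilon\big(\bar d+\sqrt{\bar d}\big)+ne^{-\bar d/2}+\sqrt{\bar d}=(1+o(1))\varepsilon\bar d.$$

Since $2\bar d/n=t(1+O(\varepsilon^2))$, the estimator $2\hat d/n$ has relative error $(1+o(1))\varepsilon$ on $\Theta$. Also $\Lambda=(1-o(1))\ln n$. Lemma 1 and Theorem 1 give the bound, even when the receiver knows $y$.

For the upper bound, take a shared standard Gaussian vector $\mathbf g$. Then $\langle\mathbf g,x\rangle-\langle\mathbf g,y\rangle\sim\mathcal N(0,d)$. Put $\delta=1/\ln n$. Apply to the two projections the phase quantizer with $\omega^2=\delta/n$ and the least $Q$ satisfying $Q^2\ge8n/\delta^2$. It uses $(\frac12+o(1))\log_2n$ bits.

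For $1\le d\le n$ we have $a\le\delta$ and $b\le\delta a$. Lemma 3 then gives

$$|\partial\varphi/\partial d|\ge\tfrac12\omega^2e^{-\delta},\qquad\operatorname{Var}C\le\tfrac12(a+b)^2.$$

Average $m$ independent copies of $C$, clip the average to $\varphi([1,n])$, and invert $\varphi$. The relative mean squared error is at most $2e^{2\delta}(1+\delta)^2/m$. Take $m=(2+o(1))/\varepsilon^2$. $\Box$

## 6 Conclusion

For reversible dependence, an encoder has a fixed amount of Fisher information to distribute over the scales of the parameter, namely $\ln2$ per bit. Groups of window quantizers use this amount fully over wide ranges. This determines the leading cost of robustness in every normalized model, and all efficiency profiles in the Gaussian model.

Three questions remain open. We have not found the additive constant in Theorem 2. We have proved the bound $\pi^2/24$ only for identical quantizers at the two sensors. We also do not know whether the Clayton copula used in [22] is reversible in our sense, and we make no claim for it.
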